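\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newenvironment{prf}{\par{\it Proof:}\ }{\quad$\square$\par\medskip}

\begin{document}

\begin{frontmatter}
\title{Synthesis of incrementally scattering passive systems from
lossless linear systems with one scalar constraint per port}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projecting a linear scattering passive system onto a closed convex set
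with nonempty interior gives an incrementally scattering passive
system. In this article we prove a converse. Every incrementally
scattering passive system with $m$ inputs and $m$ outputs, with states
in any real Hilbert space, is a limit of finite dimensional, time
invariant, lossless linear systems projected onto an intersection of
$m$ half-spaces. The outputs and the incremental energy converge on
finite time intervals, uniformly on compact sets of data. Fewer than
$m$ scalar constraints do not suffice, even if the linear part is
infinite dimensional. This is a nonlinear counterpart of Darlington's
theorem, with one ideal diode per port. We also construct a single
projected lossless system that approximates all these systems when only
its initial state and the unit of time are varied. The synthesis uses
energy stored in the initial state. We show that this cannot be avoided
with a bounded number of constraints, and that for systems with a rest
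state it can be avoided with an unbounded number.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

This article concerns the structure of nonlinear systems that do not
amplify differences of signals. A system $\Sigma$ with input $u$, state
$x$ and output $y$, all with values in real Hilbert spaces, is
{\em incrementally scattering passive} if any two of its trajectories
satisfy, for $0\le s\le t$,
\begin{equation}\label{energy}
 \|\Delta x(t)\|^2+\int_s^t\|\Delta y\|^2\,\dd\tau\ \le\
 \|\Delta x(s)\|^2+\int_s^t\|\Delta u\|^2\,\dd\tau ,
\end{equation}
where $\Delta$ denotes the difference between the two. The class is
large. It contains every nonlinear contraction semigroup on a Hilbert
space, and boundary controlled wave and beam equations with set-valued
monotone damping, see \cite{SWT}.

Singh, Fueyo and Weiss \cite{SFW} proved that the class is preserved
when the state is confined, by projecting its velocity, to a closed
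convex set with nonempty interior. Their examples are linear systems
with one or two scalar constraints. Among the simplest systems of this
kind are
\begin{equation}\label{proj}
 \dot z=\Pi_K\bigl(z,\ (S-\tfrac12C^*C)z+C^*u\bigr),\qquad y=Cz-u,
\end{equation}
\[
 K=\{z\mid \langle\varphi_l,z\rangle\le0,\ \ l=1,\dots,r\},
\]
where $S^*=-S$ and $\Pi_K(z,\cdot)$ is the projection onto the tangent
cone of $K$ at $z$. Without the constraints the system is linear and
lossless: $\frac{\dd}{\dd t}\|z\|^2=\|u\|^2-\|y\|^2$. In circuit terms,
\eqref{proj} is a lossless linear network terminated in $r$ ideal
diodes.

{\bf Our aim} is to determine which incrementally scattering passive
systems can be obtained from \eqref{proj}, and with how many
constraints. For systems with $m$ inputs and $m$ outputs we prove the
following.
\begin{enumerate}
\item[(a)] All of them are limits of finite dimensional systems
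\eqref{proj} with $r=m$ (Theorem \ref{main}). Thus one half-space is
enough for every single input, single output system, however many
nonlinear elements that system contains.
\item[(b)] One fixed system \eqref{proj} on $\ell^2$, with $r=m$,
approximates all of them. Only its initial state and the unit of time
have to be chosen (Theorem \ref{single}).
\item[(c)] The number $m$ cannot be lowered (Theorem \ref{lower}).
\item[(d)] With a bounded number of constraints, the initial energy of
the approximating systems cannot in general stay bounded (Theorem
\ref{stored}). With an unbounded number, systems having a rest state
need no additional energy (Theorem \ref{rest}).
\end{enumerate}
These results concern approximation on finite time intervals, in the
sense of Definition \ref{univ}. We do not claim exact realization, and
we do not estimate the dimension needed for a given accuracy.

The model for (a) and (c) is Darlington's theorem \cite{Darlington}: a
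rational passive one-port is a lossless network terminated in one
resistor. For an $m$-port, $m$ resistors suffice \cite{Newcomb}. For
approximation on a finite interval the resistors can be omitted, as
shown by Sandberg, Delvenne and Doyle \cite{SDD}. That paper is the
closest precedent for our results. It also uses a large initial energy,
in order to imitate active elements by nonlinear lossless ones. The
theory of monotone circuits and of passive complementarity systems
\cite{Minty,CHS,CvdS,Chaffey} mostly goes in the direction of
\cite{SFW}, deriving incremental passivity from properties of the
components. General nonlinear approximation theorems such as
\cite{BoydChua} do not preserve passivity, while the kernel models of
\cite{vWS} enforce incremental dissipativity but are not circuits. We
know of no earlier density theorem for projected linear systems in the
class \eqref{energy}, even with an unrestricted number of constraints.

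Our approach has three parts. First, given extra dimensions, every
contraction of a finite set is a limit of products of projections onto
half-spaces. Second, in a frame that rotates with a bank of fast
oscillators, one fixed half-space takes enough positions to produce all
these projections. Third, a weakly coupled lossless clock pushes the
state against the constraint at the right moments. Sharing one
nonlinear element in time is an idea familiar from reservoir computing
\cite{Appeltant}. Here it has to be done without amplifiers or
modulators, and with almost no loss of incremental energy.

The article is organized as follows. Section \ref{sec2} contains
background and definitions. Sections \ref{sec3} and \ref{sec4} treat
products of projections. We prove (a) in Section \ref{sec5} and (b) in
Section \ref{sec6}. The lower bounds are in Section \ref{sec7}, and the
synthesis without stored energy is in Section \ref{sec8}. In Section
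\ref{sec9} we apply the results to a string and to Maxwell's equations.

\section{Incrementally scattering passive systems and projected
lossless systems}\label{sec2}

All spaces are real. A {\em contraction} is a map with Lipschitz
constant at most $1$, and $P_K$ is the projection onto the closed convex
set $K$. We write $e_1,e_2,\dots$ for standard basis vectors and
$\one=(1,\dots,1)$. Inequalities between vectors are componentwise. For
an indexed family $(a_i)$ we put $\Delta a=a_i-a_j$, and a statement
containing $\Delta$ is meant for all pairs $i\ne j$.

We fix $m\ge1$ and use the definition of an incrementally scattering
passive system $\Sigma$ in \cite[Section 5]{SFW}, with input and output
space $\R^m$. Its states lie in a closed convex subset $X_\Sigma$ of a
Hilbert space $X$. An initial state $x_0\in X_\Sigma$ and an input
$u\in L^2([0,T];\R^m)$ determine a {\em trajectory} $(u,x,y)$, with $x$
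continuous and $y\in L^2$. Time shifts of trajectories are trajectories,
and \eqref{energy} holds.

\subsection{Projected lossless systems}

Let $Z$ be a Hilbert space, let $S\in\mathcal L(Z)$ be skew-adjoint,
$C\in\mathcal L(Z,\R^m)$ and $c\in\R^r$, and let
$\Phi\in\mathcal L(\R^r,Z)$ be injective, with columns $\varphi_l$. The
set $K=\{z\mid\Phi^*z\le c\}$ has nonempty interior. We write the
projected system in complementarity form (see \cite{BDLA}), and we add
an auxiliary {\em force} $f$:
\begin{equation}\label{sys}
\begin{gathered}
 \dot z=Sz+C^*v-\Phi\lambda+f,\qquad v=u-\tfrac12Cz,\qquad y=Cz-u,\\
 \lambda\ge0,\qquad \Phi^*z\le c,\qquad
 \langle\lambda,c-\Phi^*z\rangle=0 .
\end{gathered}
\end{equation}
The second line says that $\Phi\lambda$ lies in the normal cone
$N_K(z)$. Hence \eqref{sys} is a Lipschitz perturbation of a
subdifferential flow. By \cite[Theorem 3.6 and Proposition
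3.12]{Brezis}, for $z(0)\in K$ and $u,f\in L^2$ it has a unique solution
on $[0,T]$, with $z\in H^1$ and $\lambda\in L^2$.

\begin{lemma}\label{stab}
Any two solutions of \eqref{sys} satisfy
\begin{equation}\label{power}
 2\langle\Delta z,\Delta\dot z-\Delta f\rangle\le
 \|\Delta u\|^2-\|\Delta y\|^2\qquad\text{a.e.}
\end{equation}
Both $\sup_t\|\Delta z(t)\|$ and $\|\Delta y\|_{L^2}$ are at most
$\|\Delta z(0)\|+\|\Delta u\|_{L^2}+\|\Delta f\|_{L^1}$.
\end{lemma}

\begin{prf}
We have $Cz=u+y$, $2v=u-y$ and
$\langle\Delta z,\Phi\Delta\lambda\rangle\ge0$, which gives
\eqref{power}. Therefore
$g(t)=(\|\Delta z(t)\|^2+\int_0^t\|\Delta y\|^2)^{1/2}$ satisfies
\[
 g(t)^2\le\|\Delta z(0)\|^2+\|\Delta u\|_{L^2}^2
 +2\int_0^t\|\Delta f\|\,g\,\dd\tau .
\]
The square root form of Gronwall's inequality gives the claim.
\end{prf}

For $f=0$, \eqref{sys} is the projected system of
\cite[Theorem 6.1]{SFW}. We reserve the word trajectory for solutions
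with $f=0$. If also $c=0$, we call $\Gamma=(S,C,\Phi)$ a {\em diode
system} with $r$ constraints. This is \eqref{proj}.

\subsection{Universal collections}

\begin{definition}\label{univ}
A collection $\mathcal G$ of diode systems is {\em universal} if the
following holds for every incrementally scattering passive system
$\Sigma$, all $T,\e>0$ and every compact set
$\mathcal D\subset X_\Sigma\times L^2([0,T];\R^m)$. There exist
$\Gamma\in\mathcal G$ and an affine contraction $E:X\to Z$ such that,
for all $(x_{01},u_1),(x_{02},u_2)\in\mathcal D$,
\[
 \|\tilde y_1-y_1\|_{L^2}\le\e,\qquad
 \sup_{t\le T}\bigl|\,\|z_1(t)-z_2(t)\|-\|x_1(t)-x_2(t)\|\,\bigr|\le\e .
\]
Here $(u_i,x_i,y_i)$ is the trajectory of $\Sigma$ starting at $x_{0i}$,
and $(u_i,z_i,\tilde y_i)$ is the trajectory of $\Gamma$ starting at
$P_KEx_{0i}$.
\end{definition}

Note that the initial state of $\Gamma$ does not depend on the input.
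The second inequality says that $\Gamma$ also reproduces the incremental
energy of $\Sigma$.

A {\em passive family} of size $n$ on $[0,T]$ is a list
$\F=(u_i,x_i,y_i)_{i=1}^n$ satisfying \eqref{energy} for
$0\le s\le t\le T$, where $u_i,y_i\in L^2([0,T];\R^m)$ and the $x_i$ are
continuous functions into some Hilbert space. The {\em distance} between
two families $\F,\F'$ with the same $n$ and $T$ is the largest of the
numbers
\[
 \|u_i-u_i'\|_{L^2},\qquad \|y_i-y_i'\|_{L^2},\qquad
 \sup_t\bigl|\,\|\Delta x(t)\|-\|\Delta x'(t)\|\,\bigr| .
\]
This pseudometric is separable, because it is induced by a map into a
finite product of copies of $L^2$ and $C[0,T]$.

\begin{lemma}\label{finite}
Suppose that for all $n,T\in\mathbb N$, every passive family is a limit
of families each consisting of trajectories of one member of
$\mathcal G$. Then $\mathcal G$ is universal.
\end{lemma}

\begin{prf}
Extending inputs by zero, we may assume that $T\in\mathbb N$. Take a
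finite $\delta$-net $(x_{0i},u_i)_{i=1}^n$ in $\mathcal D$, and let $\F$
be the corresponding family of trajectories of $\Sigma$. Take
trajectories $(u_i',z_i,y_i')$ of some $\Gamma\in\mathcal G$ at distance
at most $\delta'\le\delta$ from $\F$.

Let $V$ and $V'$ be the operators on $\R^n$ with columns $x_{0i}-x_{01}$
and $z_i(0)-z_1(0)$, with polar decompositions $V=W|V|$ and $V'=W'|V'|$.
Put $Ex=z_1(0)+W'W^*(x-x_{01})$. Then
$Ex_{0i}-z_i(0)=W'(|V|-|V'|)e_i$. The matrices $|V|$ and $|V'|$ depend
continuously on the mutual distances, so this vector has norm at most
$\delta$ if $\delta'$ is small.

If $(x_0,u)$ is within $\delta$ of $(x_{0i},u_i)$, then the state and the
output of $\Sigma$ are within $2\delta$ of $x_i$ and $y_i$. Those of
$\Gamma$, started at $P_KEx_0$, are within $4\delta$ of $z_i$ and
$y_i'$. It suffices to take $\delta=\e/13$.
\end{prf}

\section{Products of projections onto half-spaces}\label{sec3}

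\begin{theorem}\label{products}
Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be points of an infinite
dimensional inner product space, with $\|\Delta b\|\le\|\Delta a\|$. For
every $\e>0$ there is a finite product $Q$ of projections onto
half-spaces such that $\|Qa_i-b_i\|<\e$ for all $i$.
\end{theorem}

Here a half-space is a set $\{x\mid\langle a,x\rangle\le b\}$ with
$a\ne0$. The proof borrows three devices. Turning a vector by many
projections is known from quantum measurement \cite{AV}. Interpolating a
contraction in a space of twice the dimension goes back to Alexander
\cite{Alexander}. Reusing a small auxiliary vector in every step is the
catalyst method of quantum query complexity \cite{BY}.

\medskip
\begin{prf}
For two $n$-tuples, write $a\rightsquigarrow b$ if the conclusion holds
for every $\e>0$. Since projections are contractions, this relation is
transitive, and it is preserved under limits in $a$ and $b$.

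{\it Step 1: folds.} A {\em fold} $F$ fixes a half-space
$\{x\mid\langle e,x-o\rangle\ge0\}$, where $\|e\|=1$, and reflects the
other points in its boundary. We claim that $a\rightsquigarrow Fa$. Take
$o$ as the origin, and choose a unit vector $e'$ orthogonal to $e$ and
to all $a_i$. Put
\[
 e(\theta)=e\cos\theta+e'\sin\theta,\qquad
 H_\theta=\{x\mid\langle e(\theta+\pi/2),x\rangle\le0\}.
\]
Let $L\ge3$ be an integer, $h=\pi/L$, $0\le\theta\le\pi$ and $\rho\ge0$.
The projection onto $H_\theta$ acts only on the component in the plane
of $e,e'$. It fixes $\rho e$ and maps $\rho e(\theta+h)$ to
$\rho(\cos h)e(\theta)$. Apply these projections for
$\theta=\pi-h,\pi-2h,\dots,0$. The product fixes $\rho e$ and maps
$-\rho e$ to $\rho(\cos h)^Le$. Since $(\cos h)^L\to1$, the claim
follows.

{\it Step 2: congruent tuples.} If a tuple lies on one side of a
hyperplane, then the reflection in that hyperplane acts on it as a fold.
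Any translation is a product of reflections in two distant parallel
hyperplanes. Any reflection is a reflection in a distant parallel
hyperplane followed by a translation. Hence $a\rightsquigarrow Ra$ for
every reflection $R$. If $\|\Delta a\|=\|\Delta b\|$, then at most $n$
reflections take $a$ to $b$. Indeed, if the first $k-1$ points agree and
the $k$-th points differ, reflect in the hyperplane bisecting the
latter. Thus $a\rightsquigarrow b$ for congruent tuples.

{\it Step 3: the general case.} Put
$d_{ij}=\|a_i-a_j\|^2-\|b_i-b_j\|^2\ge0$. For $L\in\mathbb N$ and
$0\le k\le L$ define
\[
 z_i^k=\bigl(\sqrt{1-k/L}\;a_i,\ \sqrt{k/L}\;b_i\bigr),\qquad
 v_i^\pm=\frac1{\sqrt L}\Bigl(e_i\pm\frac18\sum_jd_{ij}e_j\Bigr)\in\R^n .
\]
The points $(z_i^k,v_i^\pm)$ lie in a finite dimensional space
independent of $L$, which we embed isometrically in the given space.
Direct computation gives
\[
 \|\Delta z^k\|^2-\|\Delta z^{k+1}\|^2=\frac{d_{ij}}L
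 =\|\Delta v^-\|^2-\|\Delta v^+\|^2 .
\]
Therefore $(z^k,v^+)$ is congruent to $(z^{k+1},v^-)$. Since $d_{ii}=0$
and $d_{ij}\ge0$, the vector $v_i^+$ is the componentwise absolute value
of $v_i^-$. So $n$ folds take $(z^{k+1},v^-)$ to $(z^{k+1},v^+)$. By
induction, $(a,0,v^+)\rightsquigarrow(0,b,v^+)$. Letting $L\to\infty$
gives $(a,0,0)\rightsquigarrow(0,b,0)$, and Step 2 finishes the proof.
\end{prf}

\section{Half-spaces whose normals lie on tori}\label{sec4}

A fixed normal vector, seen from a bank of oscillators, moves on a
torus. We show that such normals suffice in Theorem \ref{products}.

For $N\ge3$ let $Z=\R^m\times\R^N\times\R^N$, with points
$(p,\xi,\eta)$, and let $V\subset Z$ be the subspace $\eta=0$. For
$\gamma>0$, $1\le l\le m$ and $\theta\in(\R/2\pi\mathbb Z)^N$ put
\begin{equation}\label{normals}
 \varphi_l(\theta)=(\gamma e_l,\ \cos\theta,\ \sin\theta),
\end{equation}
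with $\cos$ and $\sin$ taken componentwise. An {\em elementary map} is a
translation of $Z$ or a projection onto a half-space
$\{z\mid\langle\varphi_l(\theta),z\rangle\le b\}$. Let $\Q_\gamma$ be the
set of maps $Z\to Z$ that can be approximated on every finite set by
finite products of elementary maps. It consists of contractions, and it
is closed under composition and under pointwise limits.

\begin{lemma}\label{torus}
Let $H=\{z\in V\mid\langle a,z\rangle\le b\}$, where
$a=(a_0e_l,a',0)\ne0$ with $a_0\in\R$. There are maps
$Q_\gamma\in\Q_\gamma$ that converge pointwise to $P_H$ as $\gamma\to0$.
\end{lemma}

\begin{prf}
Let $\varphi$ be any vector \eqref{normals}. Project onto
$\{\langle\varphi,z\rangle\le-R\}$, translate by
$R\varphi/\|\varphi\|^2$, and let $R\to\infty$. This shows that the
projection onto the hyperplane $\varphi^\perp$ is in $\Q_\gamma$.

The $N$ vectors $(\gamma e_l,0,\one-2e_j)$ are of the form
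\eqref{normals}. Their common orthogonal complement is
\[
 V_\gamma=\Bigl\{(p,\xi,\eta)\ \Big|\ \eta=-\frac{\gamma p_l}{N-2}\,\one
 \Bigr\}.
\]
Cyclic products of the orthogonal projections onto finitely many closed
subspaces converge pointwise to the projection onto their intersection
\cite{Halperin}. Hence $P_{V_\gamma}\in\Q_\gamma$. Clearly
$P_{V_\gamma}\to P_V$ as $\gamma\to0$.

Put $k=1+{\rm sign}\,a_0\in\{0,1,2\}$. Multiplying $a$ and $b$ by a
positive number, we may assume that $a_0=2(k-1)/(N-2)$. For small
$\gamma$ choose $\theta$ so that $\cos\theta=\gamma a'$ and exactly $k$
of the numbers $\sin\theta_j$ are negative. Write
$\varphi=\varphi_l(\theta)$. For $z\in V_\gamma$ we have
\[
 \frac{\langle\varphi,z\rangle}\gamma
 =\Bigl(1-\frac{\sum_j\sin\theta_j}{N-2}\Bigr)p_l+\langle a',\xi\rangle
 =\bigl(a_0+O(\gamma^2)\bigr)p_l+\langle a',\xi\rangle .
\]
Hence $a_\gamma:=\gamma^{-1}P_{V_\gamma}\varphi\to a$. In particular
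$a_\gamma\ne0$ for small $\gamma$.

Let $H'=\{z\in Z\mid\langle\varphi,z\rangle\le\gamma b\}$. The map
$P_{V_\gamma}P_{H'}$ fixes $V_\gamma\cap H'$. It moves any other point
of $V_\gamma$ in the direction $-a_\gamma$, multiplying the excess
$\langle\varphi,z\rangle-\gamma b$ by
$1-\|P_{V_\gamma}\varphi\|^2/\|\varphi\|^2\in[0,1)$. Therefore
$(P_{V_\gamma}P_{H'})^jP_{V_\gamma}$ converges, as $j\to\infty$, to
\[
 Q_\gamma z=P_{V_\gamma}z-
 \frac{\max\{\langle a_\gamma,z\rangle-b,\,0\}}{\|a_\gamma\|^2}\,a_\gamma .
\]
This map is in $\Q_\gamma$, and it tends to $P_H$.
\end{prf}

For $d\le N$ we regard $\R^m\times\R^d$ as a subspace of $V$, by
appending zeros.

\begin{corollary}\label{program}
Let $a^k,b^k$, $1\le k\le L$, be $n$-tuples in $\R^m\times\R^d$ with
$\|\Delta b^k\|\le\|\Delta a^k\|$. For every $\e>0$ there exist $N$,
$\gamma$ and finite products $Q_k$ of elementary maps such that
$\|Q_ka_i^k-b_i^k\|<\e$ for all $i,k$.
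\end{corollary}

\begin{prf}
Let $\R^\infty$ be the space of finitely supported sequences. In
$\R^m\times\R^\infty$ we pass from $a^k$ to $b^k$ in $2m+1$ moves. First
exchange $p_l$ with the unused coordinate $\xi_{d+l}$, for
$l=1,\dots,m$. Next contract the resulting tuple, inside $\R^\infty$, to
the image of $b^k$ under the same exchanges. Then undo the exchanges.

Each move is a contraction of the components in one subspace
$\R e_l\times\R^\infty$, and it leaves the other components unchanged.
By Theorem \ref{products} it is approximated by a product of projections
onto half-spaces with normals in that subspace. Only finitely many
normals occur in all the moves, so they lie in $V$ for some $N$. Now
apply Lemma \ref{torus} to each factor, with a common small $\gamma$.
\end{prf}

\section{Synthesis with one scalar constraint per port}\label{sec5}

\begin{theorem}\label{main}
The finite dimensional diode systems with $m$ constraints form a
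universal collection. More precisely, every passive family is a limit of
families of trajectories of such systems.
\end{theorem}

\begin{prf}
By Lemma \ref{finite} it is enough to prove the second statement. Fix a
passive family $(u_i,x_i,y_i)_{i=1}^n$ on $[0,T]$ and a number $\rho>0$.

{\it Step 1: a lossless system with contracting jumps.} We use functions
$g_i\in C^1([0,T];\R^m)$, a number $\beta>0$ and a grid $t_k=kT/L$. Put
$p_i(t_k)=g_i(t_k)/\beta$, and on each interval $[t_{k-1},t_k)$ let
\begin{equation}\label{port}
 \dot p_i=-\tfrac12\beta^2p_i+\beta u_i,\qquad
 \hat y_i=\beta p_i-u_i .
\end{equation}
For fixed $g_i$ and $\beta$ we have $\beta p_i\to g_i$ uniformly as
$L\to\infty$. Define
\[
 \e_k=\sum_{i<j}\int_{t_{k-1}}^{t_k}\Bigl(
 \beta^{-2}\Bigl|\frac{\dd}{\dd t}\|\Delta g\|^2\Bigr|
 +\bigl|\,\|\Delta\hat y\|^2-\|\Delta y\|^2\bigr|\Bigr)\dd t .
\]
Choose first $g_i$ close to $u_i+y_i$ in $L^2$, then $\beta$ large, and
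then $L$ large. In this way we obtain
\[
 \|p_i(t_k)\|\le\rho,\qquad \|\hat y_i-y_i\|_{L^2}\le\rho,\qquad
 \sum_k\e_k\le2\rho^2 .
\]
We also take $L$ so large that, on every grid interval, the $L^2$ norm
of $\Delta u$ and the oscillation of $\|\Delta x\|$ are at most $\rho$.

Let $X_0$ be the span of all $x_i(t_k)$, and identify $X_0\times\R^n$
with $\R^d$. Put $\ell_k=(\frac12\sum_{k'>k}\e_{k'})^{1/2}\le\rho$ and
\[
 \xi_i^k=(x_i(t_k),\ell_ke_i),\qquad
 a_i^k=(p_i(t_k-),\xi_i^{k-1}),\qquad b_i^k=(p_i(t_k),\xi_i^k).
\]
Since \eqref{port} is lossless,
\[
 \|\Delta p(t_k-)\|^2=\|\Delta p(t_{k-1})\|^2+
 \int_{t_{k-1}}^{t_k}(\|\Delta u\|^2-\|\Delta\hat y\|^2)\,\dd t .
\]
Combining this with \eqref{energy} and $2\ell_{k-1}^2-2\ell_k^2=\e_k$,
we get
\[
\begin{aligned}
 \|\Delta b^k\|^2-\|\Delta a^k\|^2\le{}&
 \beta^{-2}\bigl(\|\Delta g(t_k)\|^2-\|\Delta g(t_{k-1})\|^2\bigr)\\
 &+\int_{t_{k-1}}^{t_k}(\|\Delta\hat y\|^2-\|\Delta y\|^2)\,\dd t-\e_k
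 \ \le\ 0 .
\end{aligned}
\]
Thus $\hat y_i$ is the output of the following process. It starts at
$b_i^0$. Between grid points $p$ follows \eqref{port} and $\xi$ is
constant. At $t_k$ the state jumps from $a_i^k$ to $b_i^k$, and this jump
is a contraction of the tuple.

In Steps 2--5 we modify the process, keeping the inputs $u_i$. Each step
changes the outputs in $L^2$, and the mutual distances of the states at
the grid points, by arbitrarily small amounts. The parameters of each
step are fixed before the next step begins.

{\it Step 2: elementary jumps.} Apply Corollary \ref{program} with a
tolerance $\e$, and replace the $k$-th jump by $Q_k$. The states $w_i$
now lie in $Z=\R^m\times\R^N\times\R^N$. With $C(p,\xi,\eta)=\beta p$,
the outputs are $Cw_i-u_i$, and between jumps
\begin{equation}\label{frame}
 \dot w_i=C^*(u_i-\tfrac12Cw_i).
\end{equation}
The flow of \eqref{frame} and the maps $Q_k$ are contractions. So the
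states change by at most $L\e$, and the outputs by at most
$\beta L\e\sqrt T$.

{\it Step 3: fixed normals.} Choose $\omega\in\R^N$ with rationally
independent entries. Let $\Omega$ be the skew-adjoint operator on $Z$
such that $e^{t\Omega}$ fixes $p$ and rotates each plane
$(\xi_j,\eta_j)$ by the angle $t\omega_j$. Put
\[
 S=-\sigma\Omega,\qquad \varphi_l=\varphi_l(0)=(\gamma e_l,\one,0),\qquad
 \Phi=[\varphi_1\ \cdots\ \varphi_m],
\]
where $\sigma>0$ is large. Then $\Phi$ is injective. The substitution
$w=e^{\sigma t\Omega}z$ preserves distances and outputs, and it
transforms $\dot z=Sz+C^*v$ into \eqref{frame}. Projecting $z$ onto
$\{\langle\varphi_l,\cdot\rangle\le b\}$ at time $t$ amounts to
projecting $w$ onto
$\{\langle\varphi_l(\sigma t\omega),\cdot\rangle\le b\}$.

Assign to the factors of $Q_k$, in the order of their application,
consecutive open intervals of length $\sigma^{-1/2}$, the last one
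ending at $t_k$. By Kronecker's theorem, the values of $\sigma t\omega$
on any such interval form a $\delta$-net of the torus, where
$\delta\to0$ as $\sigma\to\infty$. For a factor with normal
$\varphi_l(\theta)$, choose a time in its interval at which
$\sigma t\omega$ is within $\delta$ of $\theta$. At that time project
$z$ onto $\{\langle\varphi_l,\cdot\rangle\le b\}$, with the $b$ of that
factor. Perform each translation of $w$ at any time in its interval.

Equation \eqref{frame} does not involve $\sigma$, and the projection
onto a half-space depends continuously on its normal. Hence, as
$\sigma\to\infty$, the values $w_i(t_k)$ and the outputs converge to
those of Step 2.

We now have right continuous functions $z_i$ that solve
$\dot z=Sz+C^*v$ except at finitely many times, none of them a grid
point. At each of these times all the $z_i$ undergo the same translation,
or the same projection onto some $\{\langle\varphi_l,\cdot\rangle\le b\}$.

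{\it Step 4: fixed constraints and a common force.} Choose $c_0$ larger
than all the numbers $b$ just used and than
$\sup_{i,l,t}\langle\varphi_l,z_i(t)\rangle$. Put $c=c_0\one$ and
$K=\{\Phi^*z\le c\}$. Consider a jump at time $\tau$. We claim that there
are Lipschitz paths $\zeta_i:[0,1]\to K$ from $z_i(\tau-)$ to
$z_i(\tau)$ such that
\begin{equation}\label{sweep}
 \zeta_i'(s)\in\chi(s)-N_K(\zeta_i(s))\qquad\text{a.e.},
\end{equation}
with a bounded function $\chi$ that does not depend on $i$.

For a translation, take straight segments. For the projection onto
$\{\langle\varphi_l,\cdot\rangle\le b\}$, choose $\psi$ with
$\Phi^*\psi=e_l$. Let $\alpha(s)$ move linearly from $c_0$ to $b$ on
$[0,\frac12]$, and back to $c_0$ on $[\frac12,1]$. Let $\pi_i(s)$ be the
projection of $z_i(\tau-)$ onto
$\{\langle\varphi_l,\cdot\rangle\le\alpha(\min\{s,\frac12\})\}$, and put
\[
 \zeta_i(s)=\pi_i(s)+(c_0-\alpha(s))\psi,\qquad \chi=-\alpha'\psi .
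\]
The $l$-th constraint holds along $\zeta_i$. It is an equality whenever
$\pi_i$ moves, and $\pi_i$ moves only in the direction $-\varphi_l$. The
other constraints hold because they do not see $\psi$, and $\pi_i(s)$
lies on the segment from $z_i(\tau-)$ to $z_i(\tau)$. This proves
\eqref{sweep}.

For small $h>0$, modify $z_i$ after each jump time $\tau$ as follows. On
$[\tau,\tau+h]$ use $\zeta_i((t-\tau)/h)$. On $[\tau+h,\tau+2h]$
interpolate linearly between $z_i(\tau)$ and $z_i(\tau+2h)$. Let
$f(t)=h^{-1}\chi((t-\tau)/h)$ on the intervals $[\tau,\tau+h]$, and $f=0$
elsewhere. The modified functions are in $H^1$ and are bounded uniformly
in $h$. They solve \eqref{sys} with forces $f+f_i$, where $f_i$ vanishes
outside the intervals $[\tau,\tau+2h]$. There $f_i$ consists of the term
$-(Sz+C^*v)$ and the velocity of the linear interpolation, so
$\|f_i\|_{L^1}\to0$ as $h\to0$. The values at the grid points are
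unchanged, and the outputs converge to those of Step 3. By Lemma
\ref{stab} we may drop the $f_i$. We obtain solutions $z_i$ of
\eqref{sys} with one common force $f$.

The vector $z_*=(0,c_0e_1,0)$ satisfies $\Phi^*z_*=c$ and $Cz_*=0$.
Replacing $z_i$ by $z_i-z_*$ and $f$ by $f+Sz_*$, we may assume that
$c=0$.

{\it Step 5: a lossless clock.} By Lemma \ref{stab} we may replace $f$ by
a trigonometric polynomial close to it in $L^1$. Then $f(t)=Ge^{tJ}q_0$
for a matrix $G$, a skew-symmetric matrix $J$ and a vector $q_0$. For
$\nu>0$ consider the finite dimensional diode system
\[
 \Gamma=\left(\bbm{S&\nu G\\-\nu G^*&J},\ \ \bbm{C&0},\ \
 \bbm{\Phi\\0}\right).
\]
It has $m$ constraints. The functions $(z_i(t),\nu^{-1}e^{tJ}q_0)$ have
the same outputs and mutual distances as the $z_i$. They solve the
equations of $\Gamma$ with the forces $(0,\nu G^*z_i)$, which tend to
zero as $\nu\to0$. By Lemma \ref{stab} we may drop these forces too.

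{\it Step 6: conclusion.} We have obtained trajectories
$(u_i,z_i,\tilde y_i)$ of $\Gamma$ with
\[
 \|\tilde y_i-\hat y_i\|_{L^2}\le\rho,\qquad
 \bigl|\,\|\Delta z(t_k)\|-\|\Delta b^k\|\,\bigr|\le\rho\quad(0\le k\le L).
\]
By Step 1, $\|\tilde y_i-y_i\|_{L^2}\le2\rho$, and $\|\Delta b^k\|$
differs from $\|\Delta x(t_k)\|$ by at most $3\rho$. For
$t\in[t_{k-1},t_k]$, Lemma \ref{stab} and the choice of the grid give
\[
 \|\Delta z(t_k)\|-\rho\le\|\Delta z(t)\|\le\|\Delta z(t_{k-1})\|+\rho .
\]
Hence the distance between the two families is at most $6\rho$.
\end{prf}

\begin{remark}{\rm
A passive family need not come from a time invariant system. So the
theorem also covers time varying systems that satisfy \eqref{energy},
such as the modulator $y(t)=u(t)\sin t$. It also gives a transfer
principle. If an inequality is continuous in the inputs, outputs and
mutual distances of $n$ trajectories, and it holds for all finite
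dimensional diode systems with $m$ constraints, then it holds for all
systems satisfying \eqref{energy}.}
\end{remark}

\section{A single universal projected system}\label{sec6}

In this section all diode systems have $m$ constraints. For
$\Gamma=(S,C,\Phi)$ and $\kappa>0$ put
$\Gamma_\kappa=(\kappa S,\sqrt\kappa\,C,\Phi)$. This is the same system
with another unit of time. Indeed, $(u,z,y)$ is a trajectory of $\Gamma$
if and only if
$(\sqrt\kappa\,u(\kappa\,\cdot),\,z(\kappa\,\cdot),\,
\sqrt\kappa\,y(\kappa\,\cdot))$ is a trajectory of $\Gamma_\kappa$.

\begin{theorem}\label{single}
There is a diode system $\Gamma^\infty$ on $\ell^2$, with $m$ constraints
and with $S$ compact, such that the collection
$\{\Gamma^\infty_\kappa\mid\kappa>0\}$ is universal.
\end{theorem}

We place countably many finite dimensional systems on separated time
scales, in the manner of the classical constructions of universal
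functions. They have to share the ports and the constraints. Define
\[
 \Gamma\oplus\Gamma'=\left(\bbm{S&0\\0&S'},\ \ \bbm{C&C'},\ \
 \bbm{\Phi\\\Phi'}\right).
\]
Call a finite dimensional diode system {\em transparent} if there are
matrices $L_1,L_2$ with ranges in $\ker C\cap\ker\Phi^*$ such that
$SL_1=C^*$ and $SL_2=\Phi$. This property is preserved by $\oplus$, and
by multiplying $S$, $C$ or $\Phi$ by positive numbers. The next lemma
shows that a transparent system does not disturb a much slower one.

\begin{lemma}\label{slow}
Let $\Gamma^0$ be transparent, let $\F$ be a passive family, and let
$\e,\delta>0$. There exist $\kappa>0$ and a transparent $\Gamma^1$ with
$\|S^1\|+\|C^1\|+\|\Phi^1\|\le\delta$, such that
$(\Gamma^0\oplus\Gamma^1)_\kappa$ has a family of trajectories at
distance less than $\e$ from $\F$.
\end{lemma}

\begin{prf}
By Theorem \ref{main}, some finite dimensional $\Gamma=(S,C,\Phi)$ has
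trajectories $(u_i,z_i,y_i)$ at distance less than $\e$ from $\F$. By
Lemma \ref{stab} we may assume that $u_i\in C^1$. We may also assume
that $\Gamma$ is transparent. Indeed, for $\nu>0$ the system
\begin{equation}\label{double}
 \left(\bbm{S&\nu I\\-\nu I&0},\ \ \bbm{C&0},\ \ \bbm{\Phi\\0}\right)
\end{equation}
is transparent, since its first operator maps $(0,w)$ to $(\nu w,0)$.
The functions $(z_i,0)$ solve its equations with the forces
$(0,\nu z_i)$, which are small for small $\nu$.

Let $\lambda_i$ be the multipliers in \eqref{sys}, and note that
$v_i=u_i-\frac12Cz_i\in H^1$. Fix $\alpha>0$ with
$\alpha\|\Phi\|\le\delta/2$, and put
$\Gamma^1=(S/\kappa,\,C/\sqrt\kappa,\,\alpha\Phi)$. This system is as
small as required when $\kappa$ is large. For functions $\mu_i\in C^1$
define
\[
 z_i^0=-\kappa^{-1/2}L_1v_i+\kappa^{-1}L_2\mu_i,
\]
where $L_1,L_2$ belong to $\Gamma^0$. Then $C^0z_i^0=0$ and
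$(\Phi^0)^*z_i^0=0$. Substitution shows that $(z_i^0,z_i)$ solves the
equations of $(\Gamma^0\oplus\Gamma^1)_\kappa$ with input $u_i$, output
$y_i$, multiplier $\lambda_i/\alpha$ and force
\[
 \bigl(\dot z_i^0+\Phi^0(\lambda_i/\alpha-\mu_i),\ 0\bigr).
\]
Choose $\mu_i$ close to $\lambda_i/\alpha$ in $L^1$, and then choose
$\kappa$ large. Then the force is small in $L^1$ and $z_i^0$ is uniformly
small. Lemma \ref{stab} completes the proof.
\end{prf}

{\it Proof of Theorem \ref{single}:} For each $n,T\in\mathbb N$ choose a
countable dense set of passive families. List all of them in a sequence
$(\F_k)_{k\ge1}$ in which each occurs infinitely often. Start with any
transparent $\Gamma^0$, for instance one of the form \eqref{double}.

At stage $k$ apply Lemma \ref{slow} to
$\Gamma^0\oplus\dots\oplus\Gamma^{k-1}$ and $\F_k$, with $\e=1/k$ and
\[
 \delta=\delta_k=2^{-k}/\max\{1,M_1,\dots,M_{k-1}\}.
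\]
This gives $\Gamma^k$, $\kappa_k$ and a family of trajectories of
$(\Gamma^0\oplus\dots\oplus\Gamma^k)_{\kappa_k}$. In terms of the
functions $v_i,\lambda_i$ of that family, define
$M_k=\max_i(\sqrt{\kappa_k}\,\|v_i\|_{L^1}+\|\lambda_i\|_{L^1})$.

Let $\Gamma^\infty=\bigoplus_{k\ge0}\Gamma^k$. Since
$\sum\delta_k<\infty$, its operators are bounded and $S$ is compact. Its
operator $\Phi$ is injective because $\Phi^0$ is. Extend the
trajectories of stage $k$ by zero in the components $j>k$. They then
solve the equations of $\Gamma^\infty_{\kappa_k}$ with a force whose
$j$-th component is $\Phi^j\lambda_i-\sqrt{\kappa_k}\,(C^j)^*v_i$ for
$j>k$, and zero otherwise. Its $L^1$ norm is at most
$M_k\sum_{j>k}\delta_j\le2^{-k}$. By Lemma \ref{stab},
$\Gamma^\infty_{\kappa_k}$ has a family of trajectories within
$1/k+2^{1-k}$ of $\F_k$. Now apply Lemma \ref{finite}. \quad$\square$

\begin{remark}{\rm
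The change of time unit is needed. Two trajectories of a fixed diode
system with the same initial state satisfy
$\|\Delta u+\Delta y\|_{L^2}\le\|C\|\sqrt T\,\|\Delta u\|_{L^2}$. For
small $T$ this rules out approximating the system $y=u$.}
\end{remark}

\section{Lower bounds for the number of constraints and the stored
energy}\label{sec7}

For $a\in\R^m$ let $|a|=(|a_1|,\dots,|a_m|)$. The rectifier $y=|u|$, with
the state space $\{0\}$, is incrementally scattering passive. We show
that it needs $m$ constraints, even in the general setting of
\cite[Sections 4 and 6]{SFW}, where unbounded operators and two-sided
constraints are allowed.

\begin{theorem}\label{lower}
Let $\Sigma_0$ be a linear scattering passive system with input and
output space $\R^m$ and state space $Z$. Let $Z_c\subset Z$ be a subspace
of dimension less than $m$. Let $K=K_0+Z_c^\perp$, where $K_0$ is closed
and convex with nonempty interior in $Z_c$. Then, for any initial state,
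the input-output map $F$ of the projected system $\Sigma_0^K$ on $[0,1]$
satisfies
\[
 \max_{\|a\|\le1}\bigl\|F(e^ta)-e^t|a|\,\bigr\|_{L^2}>\tfrac12 .
\]
\end{theorem}

\begin{prf}
Let $A$ and $B$ be the generator and the control operator of $\Sigma_0$.
Since $\dim Z_c<m$, there is a unit vector $a$ such that
$z_a=(I-A)^{-1}Ba\in Z_c^\perp$. For some $b\in\R^m$, the triple
$(e^ta,e^tz_a,e^tb)$ is a trajectory of $\Sigma_0$. Passivity gives
$2\|z_a\|^2\le1$.

The set $K$ and its normal cones are invariant under translations by
$Z_c^\perp$. Therefore, adding or subtracting this triple turns a
trajectory of $\Sigma_0^K$ into another one. (This is immediate for
classical solutions and extends to all by continuity.) The initial state
changes by $\pm z_a$, so \eqref{energy} gives
\[
 \|F(\pm e^ta)-F(0)\mp e^tb\|_{L^2}\le1/\sqrt2 .
\]
Hence $\|F(e^ta)+F(-e^ta)-2F(0)\|_{L^2}\le\sqrt2$. For the rectifier the
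same expression equals $\sqrt{2(e^2-1)}$, which exceeds $\sqrt2+2$. So
the error is greater than $\frac12$ for one of the three inputs.
\end{prf}

The clock in Section \ref{sec5} starts with a large energy. The next
theorem shows that a large initial state is unavoidable for any fixed
number of constraints. Let $\phi(s)=\frac12s\sin\log|s|$, with
$\phi(0)=0$. This is a contraction of $\R$, so $y=\phi(u)$ is an
incrementally scattering passive system.

\begin{theorem}\label{stored}
Let $m=1$. For all $r,M$ there is a compact set
$\mathcal D\subset L^2[0,1]$ with the following property. If $F$ is the
input-output map of a system \eqref{sys} with $f=0$, $r$ constraints,
$0\in K$ and $\|z(0)\|\le M$, then
$\max_{u\in\mathcal D}\|F(u)-\phi(u)\|_{L^2}>1$.
\end{theorem}

\begin{prf}
Let $\mathfrak A$ be the Lax--Phillips generator of the unconstrained
system, acting on triples (past output, state, future input). By
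\cite[Section 6]{SFW}, the Lax--Phillips semigroup $\mathfrak T$ of the
projected system is determined by the maximal dissipative operator
$\mathfrak A-N_K$, where $N_K$ acts on the state. For $k\in\mathbb N$
let $R=(I-\frac1k(\mathfrak A-N_K))^{-1}$.

Fix a compactly supported $u\in H^1(0,\infty)$ with $u(0)=0$ and $u=1$
on $[\frac12,1]$. Then $w=(0,0,u)$ is in the domain of $\mathfrak A$,
and $\|\mathfrak Aw\|=\|\dot u\|_{L^2}$. The Crandall--Liggett estimate
\cite{CL} gives
\[
 \|\mathfrak T_1(sw)-R^k(sw)\|\le2s\|\dot u\|_{L^2}/\sqrt k\qquad(s>0).
\]
The resolvent equation is linear apart from the complementarity
conditions. For $J\subset\{1,\dots,r\}$, consider its solutions with
$\lambda_l=0$ for $l\notin J$ and with equality in the constraints
$l\in J$. They form a convex set. Hence the space is covered by $2^r$
convex sets on each of which $R$ is affine. It follows that $(0,\infty)$
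is covered by $2^{rk}$ intervals on each of which $s\mapsto R^k(sw)$ is
affine.

The mean of the output over $[\frac12,1]$ is a linear functional of
$\mathfrak T_1(sw)$, of norm $\sqrt2$. Let $\chi(s)$ be its value at
$R^k(sw)$. Replacing $z(0)$ by $0$ changes the output by at most $M$.
Thus, if $\|F(su)-\phi(su)\|_{L^2}\le1$, then
\begin{equation}\label{affine}
 |\phi(s)-\chi(s)|\le\sqrt2\,\bigl(1+M+2s\|\dot u\|_{L^2}/\sqrt k\bigr).
\end{equation}
Put $s_j=e^{2\pi j}$. By scaling, the uniform distance from $\phi$ to the
affine functions on $[s_j,s_{j+1}]$ is $\alpha s_j$, with $\alpha>0$
independent of $j$. Fix $k$ and $j_0$ so that the right side of
\eqref{affine} is less than $\alpha s_j$ on $[s_j,s_{j+1}]$ for all
$j\ge j_0$. Put $j_1=j_0+2^{rk+1}$. The covering intervals have at most
$2^{rk+1}$ endpoints, so $\chi$ is affine on $[s_j,s_{j+1}]$ for some
$j_0\le j\le j_1$. Hence \eqref{affine} fails somewhere on that interval.
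We can take $\mathcal D=\{su\mid0\le s\le s_{j_1+1}\}$.
\end{prf}

\section{Synthesis without stored energy}\label{sec8}

If the number of constraints may grow, then no clock is needed.
Moreover, the state itself is approximated, and not only the distances
between states.

\begin{theorem}\label{rest}
Let $\Sigma,T,\e,\mathcal D$ be as in Definition \ref{univ}, and assume
that $(0,0,0)$ is a trajectory of $\Sigma$. Then there are a finite
dimensional subspace $X_0\subset X$ and a system \eqref{sys} on
$Z=X_0\times\R^r\times\R^r$, with $f=0$ and
$X_0\times\{0\}\times\{0\}\subset K$, that has the following property.
For $(x_0,u)\in\mathcal D$, its trajectory $(u,z,\tilde y)$ starting at
$(P_{X_0}x_0,0,0)$ satisfies
\[
 \sup_{t\le T}\|z(t)-(x(t),0,0)\|\le\e,\qquad
 \|\tilde y-y\|_{L^2}\le\e .
\]
\end{theorem}

\begin{prf}
By \cite[Theorem 2.2 and Section 5]{SFW}, for a dense set of data we have
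$u,y\in H^1$, and $x$ is Lipschitz with a right continuous right
derivative $x'$. By compactness, \eqref{energy} and Lemma \ref{stab}, it
suffices to treat finitely many such trajectories.

Let $\delta>0$. Approximate each of the functions
$t\mapsto(x,x',u,y)(t)$ within $\delta$ in $L^2$ by a step function with
values in its range. List the values of these step functions, together
with the initial values of the original functions, as
$(x_j,x_j',u_j,y_j)$, $1\le j\le r$. Let the index $0$ denote the zero
quadruple. Time invariance and differentiation of \eqref{energy} give
\[
 d_{jk}:=\|u_j-u_k\|^2-\|y_j-y_k\|^2-2\langle x_j-x_k,x_j'-x_k'\rangle
 \ge0\qquad(0\le j,k\le r).
\]
Let $X_0$ be the span of all $x_j,x_j'$, and let
$\Phi\lambda=(0,\lambda,0)$. For $\eta>0$ and $1\le j\le r$ define
\[
 c_j=2\eta d_{0j},\qquad \lambda_j=\frac{e_j}{4\eta},\qquad
 z_j=\Bigl(x_j,\ \ c-\eta\sum_{k=1}^rd_{jk}e_k,\ \ \eta e_j\Bigr).
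\]
Then $c\ge0$, and $(z_j,\lambda_j)$ satisfies the second line of
\eqref{sys}. Take $\eta$ so small that $\|z_j-(x_j,0,0)\|\le\delta$.

The $z_j$ are linearly independent, so we can choose $C$ with
$Cz_j=u_j+y_j$. Put $s_j=(x_j',\lambda_j,0)-\frac12C^*(u_j-y_j)$. By
polarization,
\[
 \langle z_k,s_j\rangle+\langle z_j,s_k\rangle
 =\frac{2d_{0j}-d_{jk}}4+\frac{2d_{0k}-d_{jk}}4
 -\frac{d_{0j}+d_{0k}-d_{jk}}2=0 .
\]
Let $P$ be the projection onto the span of the $z_j$, and define $W$ by
$Wz_j=s_j$ and $W=WP$. Then $PW$ is skew-adjoint. Hence
$S=W-W^*(I-P)$ is skew-adjoint and $Sz_j=s_j$. By construction, the
constant $z_j$ solves \eqref{sys} with input $u_j$, output $y_j$ and
force $-(x_j',0,0)$.

Take one of the given trajectories $(u,x,y)$. Let $(u,z,\tilde y)$ be the
trajectory of the new system that starts at the $z_j$ corresponding to
its initial values. Comparison with this constant solution gives
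$\|z(h)-z(0)\|\le h(\|x'(0)\|+\|\dot u\|_{L^2})$. Comparison of $z$ with
its time shift then gives $\|\dot z\|\le\|x'(0)\|+2\|\dot u\|_{L^2}$.
Comparison with the zero trajectory bounds $z$ and $\tilde y$. Thus
$z,\dot z,\tilde y$ are bounded in $L^2$, uniformly for $\delta\le1$.

By \eqref{power}, for almost every $t$ and every $k$,
\[
 2\langle z-z_k,\ \dot z-(x_k',0,0)\rangle\le
 \|u-u_k\|^2-\|\tilde y-y_k\|^2 .
\]
Insert the index $k=k(t)$ of the step function and integrate. The uniform
bounds give
\[
 \|z(t)-(x(t),0,0)\|^2+\int_0^t\|\tilde y-y\|^2\,\dd\tau=O(\delta),
\]
uniformly for $t\le T$. Moving the initial state to $(x(0),0,0)$ changes
$z$ and $\tilde y$ by at most $\delta$. It remains to take $\delta$
small.
\end{prf}

\section{The constrained string and Maxwell's equations}\label{sec9}

Consider the boundary controlled string of \cite[Section 7]{SFW}, which
has one input and one output. Restrict its displacement $w$ along the
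whole length, by $|w(\xi)|\le1$ for all $\xi\in[0,\pi]$. This defines a
closed convex set of states. Its interior is nonempty, because the energy
norm controls $\sup|w|$. By \cite[Theorem 6.1]{SFW}, the projected string
is incrementally scattering passive. It has a continuum of scalar
constraints, yet by Theorem \ref{main} it is a limit of finite
dimensional lossless systems with one constraint.

The fault current limiter of \cite[Section 8]{SFW} is a projected Maxwell
system with an infinite dimensional input and output space $U$. Fix a
unit vector $\chi\in U$, for instance the normalized axial field profile
on the lateral boundary. Apply inputs of the form $u(t)\chi$, and observe
the component of the output along $\chi$. Inequality \eqref{energy}
persists, so this is an incrementally scattering passive system with
$m=1$.

By Theorem \ref{single}, one and the same lossless linear system,
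projected onto one and the same half-space, reproduces both devices to
any accuracy in the sense of Definition \ref{univ}. Its initial state and
the unit of time decide which of the two it reproduces.

\end{document}
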